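# The Sample Complexity of Depth-Based Estimation under Random Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** No differentially private mechanism can approximate the median of every distribution on the real line. Cumings-Menon (2022) proposed to release the Tukey median and the deepest regression without *a priori* bounds by using *random differential privacy* (RDP), which lets the privacy guarantee fail with probability $\gamma$ over the sample. The sample sizes stated there are logarithmic in $1/\gamma$. This paper determines how far that approach can be taken. We first give a population on which the proposed univariate mechanism fails to be private with probability approaching $1/8$. We then show that every mechanism that is RDP and accurate for all populations needs
$$n=\Omega\left(\min\left\{\frac{\log(1/\delta)}{\epsilon\gamma},\ \frac1\delta\right\}\right)$$
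observations. Finally, we construct Tukey median and deepest regression mechanisms on all of $\mathbb R^d$ that attain this bound up to a factor polynomial in $d$ and the accuracy. The construction rests on a quantitative form of Abhyankar's inequality from valuation theory.

## 1. Introduction

Cumings-Menon (2022) gives differentially private (DP) versions of two robust estimators, the Tukey median and the deepest regression. These mechanisms need a bounded feasible set, fixed before the data are seen. To dispense with it, that paper passes to the random differential privacy of Hall et al. (2013) and uses a nonparametric confidence region as the feasible set. The resulting theorems place no conditions on the location, spread or tails of the population, and their sample sizes grow like $\log(1/\gamma)$. This would be a striking escape from the impossibility of DP medians on infinite domains (Bun et al., 2015; Alon et al., 2019), since $\gamma$ could be made negligible at little cost.

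This paper finds the sample size that is actually needed. Suppose the output must have depth within $\alpha n$ of the maximum. For both notions of depth, the answer is the expression in the abstract, up to a factor polynomial in $d/\alpha$. RDP therefore does remove the need for bounds in every dimension, but the cost is linear in $1/\gamma$. That cost also multiplies the usual factor $\log(1/\delta)/\epsilon$.

The negative results have a common source. When the observations are spread over very different orders of magnitude, the magnitude of an accurate estimate identifies one of them. The endpoints of a confidence region identify observations in the same way, which gives a counterexample to Theorem 4 of Cumings-Menon (2022). A Ramsey argument then shows that every accurate mechanism must expose about $\log(1/\delta)/\epsilon$ observations.

Most of the work lies in the matching construction, which must expose a number of observations that does not grow with $n$. In one dimension a noisy order statistic does this. In higher dimensions the vertices of a depth contour depend on many observations at once, and regression depth contours are not even convex. We show that it is enough to release a short list of integers of the form $\lfloor\log_2\log_2|\rho|\rfloor$, where $\rho$ is a rational function of a few observations. The whole dataset generates only linearly many such integers, so they can be treated like order statistics. Once the list is public, an ordinary DP mechanism finds a deep point.

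Section 2 gives definitions and related work, and Section 3 proves the negative results. Section 4 proves the algebraic bounds, Section 5 constructs the mechanisms, and Section 6 concludes.

### 1.1. Notation

A dataset $D$ is a multiset of $n$ records in $\mathbb R^d$, and two datasets are *neighbors* if one record is replaced. Mechanisms are thus permutation invariant, as in both Hall et al. (2013) and Cumings-Menon (2022). We write $\log$ and $\lg$ for the natural and binary logarithms, $\#$ for cardinality, $|U|$ for the length of an interval $U$, and $x_{(i)}$ for an order statistic.

## 2. Preliminaries

### 2.1. Random Differential Privacy

Given a population $T$, let $z_1,\dots,z_{n+1}$ be independent draws from $T$. Put $D=\{z_1,\dots,z_n\}$ and $D'=\{z_1,\dots,z_{n-1},z_{n+1}\}$, and consider the inequality
$$P_M(M(D)\in E)\le e^\epsilon P_M(M(D')\in E)+\delta. \tag{1}$$

**Definition 1** (Hall et al., 2013). A mechanism $M$ is *$(\epsilon,\delta,\gamma)$-RDP* if, for every $T$, with probability at least $1-\gamma$ over the records, (1) holds for all measurable $E$. It is *weakly $(\epsilon,\delta,\gamma)$-RDP* if, for every $T$ and each fixed $E$, (1) holds with probability at least $1-\gamma$.

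The weak form is the one stated by Cumings-Menon (2022). We prove negative results for both forms, and our mechanisms satisfy the stronger one.

Write $P\approx_{\epsilon,\delta}P'$ if $P(E)\le e^\epsilon P'(E)+\delta$ and $P'(E)\le e^\epsilon P(E)+\delta$ for all $E$. We use basic composition in the following form (Dwork and Roth, 2014, Appendix B). If $P\approx_{\epsilon_1,\delta_1}P'$, and $Q_\sigma\approx_{\epsilon_2,\delta_2}Q'_\sigma$ for every outcome $\sigma$, then the two joint laws are related by $\approx_{\epsilon_1+\epsilon_2,\delta_1+\delta_2}$.

The next lemma adapts the exponential mechanism (McSherry and Talwar, 2007) to data-dependent supports.

**Lemma 1.** *Let $P,P'$ be proportional to finitely supported weights $w,w'$. Suppose $|\log w-\log w'|\le a\le1/2$ on a set $Y$ with $P(Y),P'(Y)\ge1-\zeta>0$. Then $P\approx_{2a,4\zeta}P'$.*

*Proof.* We have $P(E)\le P(E\mid Y)+\zeta\le e^{2a}P'(E\mid Y)+\zeta\le e^{2a}(P'(E)+\zeta)+\zeta$, and symmetrically. ∎

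### 2.2. Halfspace Depth and Regression Depth

**Definition 2** (Tukey, 1975; Rousseeuw and Hubert, 1999). For $\theta\in\mathbb R^d$,
$$\operatorname{hdepth}(\theta,D)=\min_{u\ne0}\#\{z\in D:u^\top(z-\theta)\ge0\},$$
$$\operatorname{rdepth}(\theta,D)=\min_{u\ne0}\#\{(x,y)\in D:(1,x^\top)u\cdot\operatorname{sign}(y-(1,x^\top)\theta)\ge0\}.$$

Their maximizers are the Tukey median and the deepest regression. Throughout, $q(\theta,D)$ denotes either depth divided by the number of records, and $q^\star(D)=\max_\theta q(\theta,D)$.

**Definition 3.** A mechanism is *$\alpha$-accurate* if, for every population, $q(M(D),D)\ge q^\star(D)-\alpha$ with probability at least $1/2$ over the sample and the mechanism.

A *subsample* $S$ is a tuple of $k$ independent uniform draws from $D$. For a tolerance $\eta\in(0,1/2)$, call $S$ *faithful* if $\sup_\theta|q(\theta,S)-q(\theta,D)|\le\eta$.

**Lemma 2** (Vapnik and Chervonenkis, 1971). *There is $k=O(d\eta^{-2}\log(1/\eta))$, with $k\ge d/\eta$, such that a subsample of any dataset is faithful with probability at least $1/2$.*

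*Proof.* Each set counted in Definition 2 is a halfspace or a union of two intersections of two halfspaces. These classes have VC dimension $O(d)$, so the uniform convergence theorem applies. ∎

### 2.3. Related Literature

Hall et al. (2013) obtain RDP from a data-dependent noise scale by an asymptotic argument that assumes a density. Rubinstein and Aldà (2017) calibrate the noise using sampling access to the population. Under ordinary DP, medians on unbounded domains are available for restricted populations (Dwork and Lei, 2009; Aliakbarpour et al., 2023). We are not aware of an earlier lower bound on $\gamma$ for these problems.

On finite grids, private center points and halfspaces are studied by Beimel et al. (2019), Kaplan et al. (2020), Nissim et al. (2025), Afzali et al. (2026), and Karni and Tsfadia (2026). Their sample sizes grow with the grid, as the DP lower bounds require, so they do not apply on $\mathbb R^d$.

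Several ideas below come from earlier work. Lemma 3 is the homogenization argument of Alon et al. (2019). Fixing one coordinate at a time is due to Beimel et al. (2019). Locating an interval through the logarithm of its length comes from Beimel et al. (2013), as does selecting privately from a data-dependent list. The function in Lemma 6 is a Lipschitz extension in the spirit of Kasiviswanathan et al. (2013). Lemma 4 is a quantitative version of the fact that the rank of a valuation is bounded by a transcendence degree (Abhyankar, 1956).

## 3. Lower Bounds for RDP Estimators

### 3.1. Confidence Regions as Feasible Sets

Theorem 4 of Cumings-Menon (2022) concerns the following univariate mechanism. Let
$$\kappa=\sqrt{(1-\log\gamma)/n},\qquad p=\lfloor n/2\rfloor,\qquad l=\lfloor n/2-n\kappa\rfloor,\qquad u=\lceil n/2+n\kappa\rceil,$$
and assume $l\ge1$. For a constant $c\ge0$, the feasible set is $[a,b]=[x_{(l)}-c,\,x_{(u)}+c]$. The output is the sample median plus Laplace noise of scale $2S(D)/\epsilon$, where
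$$S(D)=\max_{0\le k\le p+1}e^{-\beta k}\max_{0\le t\le k+1}\left[\min(b,x_{(p+t)})-\max(a,x_{(p+t-k-1)})\right].$$
Here $\beta>0$ depends only on $(\epsilon,\delta)$, and order statistics with indices out of range are $\pm\infty$.

**Theorem 1.** *This mechanism is not weakly $(\epsilon',\delta',\gamma')$-RDP for any $\epsilon'<\infty$, $\delta'<1$ and*
$$\gamma'<\frac{u(n+1-u)}{2n(n+1)}.$$

For fixed $\gamma$, the right side tends to $1/8$. For $n=100$ and a nominal $\gamma=0.01$, it exceeds $0.098$.

*Proof.* Let a record be $B^j$, with $j$ uniform on $\{1,\dots,2N\}$. Condition on the $n+1$ values $\lceil j/2\rceil$ being distinct, which has probability tending to one as $N\to\infty$. The parities of the exponents remain independent fair bits, independent of the order of the records.

Taking $t=k+1=u-p$ gives the first of the bounds
$$e^{-\beta n}(x_{(u)}-x_{(p)})\le S(D)\le x_{(u)}+2c.$$
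So $S(D)/x_{(u)}\in[e^{-\beta n}/2,\,2]$ for large $B$, and the median lies in $[0,x_{(u)}]$. Hence $B^{-1/2}<|M(D)|/x_{(u)}<B^{1/2}$ with probability tending to one as $B\to\infty$, uniformly in $D$. The same holds for $D'$.

Let $E$ be the union of the sets $\{\theta:B^{j-1/2}<|\theta|<B^{j+1/2}\}$ over even $j$. For large $B$, (1) fails with parameters $(\epsilon',\delta')$ whenever the $u$th order statistic has an even exponent in $D$ and an odd exponent in $D'$.

These two order statistics differ when exactly one of $z_n,z_{n+1}$ is among the $u$ smallest of all $n+1$ records. That event has probability $2u(n+1-u)/(n(n+1))$. The parities are then as required with probability $1/4$. ∎

**Remark 1.** The argument in Cumings-Menon (2022) shows that the estimate from $D'$ probably lies in the region computed from $D$. The DP guarantee it then invokes needs both datasets to use the same region. The proofs of Theorems 3 and 5 there rely on the same step. The counterexample does not concern the mechanisms with a fixed feasible set.

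### 3.2. Arbitrary Mechanisms

On a suitable population, every mechanism behaves as though it selected an order statistic. Given integers $h_1<\dots<h_{2N+1}$, call $(h_{2j-1},h_{2j+1}]$ the *cell* of $h_{2j}$.

**Lemma 3.** *Let $M$ map datasets of $n$ integers to random real numbers. There are $w_1,\dots,w_n\ge0$ with the following property. For every $N$ and $\xi>0$ there are integers $h_1<\dots<h_{2N+1}$ such that*
$$\Big|P(M(D)\in E)-\sum_{i:\,x_{(i)}\in E}w_i\Big|\le\xi$$
*for every set $D$ of $n$ distinct points of $\{h_2,h_4,\dots,h_{2N}\}$ and every union of cells $E$.*

*Proof.* For a positive integer $t$, color each set $X=\{x_0<\dots<x_n\}\subset\mathbb N$ by the vector
$$\big(\lfloor t\,P(M(X\setminus\{x_i\})\le x_i)\rfloor/t\big)_{i=0}^n.$$
Ramsey's theorem gives an infinite monochromatic set. Along a subsequence of values of $t$, its color converges to some $(p_0,\dots,p_n)$.

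Hence there is an infinite set on which $|P(M(D)\le h)-p_i|\le\xi/(2N)$ whenever $h\notin D$ and exactly $i$ records lie below $h$. Choose $h_1,\dots,h_{2N+1}$ from this set, and put $w_i=p_i-p_{i-1}$. The cell of $x_{(i)}$ has probability within $\xi/N$ of $w_i$, and a cell without records has probability at most $\xi/N$. Summing over cells proves the bound. Since $\xi$ is arbitrary, $w_i\ge0$. ∎

**Theorem 2.** *Let $d\ge1$, and let $M$ be $1/4$-accurate for halfspace depth or regression depth.*

*(a) If $M$ is $(\epsilon,\delta,\gamma)$-RDP with $\epsilon,\delta>0$, $\gamma\le1/8$ and $n\le1/(4\delta)$, then*
$$\gamma n\ge\frac1{3\epsilon}\log\frac{\epsilon^2}{4\delta}.$$

*(b) If $M$ is weakly $(\epsilon,\delta,\gamma)$-RDP with $\delta<1/(8n^2)$, then $\gamma n\ge e^{-\epsilon}/13$.*

*Proof.* Identify an integer $x$ with the point $(x,0,\dots,0)$ or, for regression, with the record having response $x$ and zero covariates. On such data $q^\star\ge1/2$, and the depth of $\theta$ is at most the univariate depth of $\theta_1$.

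Apply Lemma 3 to the first coordinate of $M$, and let $T$ be uniform on $\{h_2,h_4,\dots,h_{2N}\}$. Probabilities below are limits as $N\to\infty$ and $\xi\to0$. Ties have vanishing probability. Each violation of (1) that we exhibit is a strict inequality in the $w_i$, so it persists for small $\xi$. Accuracy gives
$$\sum_{n/4\le i\le n+1-n/4}w_i\ge\frac12. \tag{2}$$

(a) Let $L=\#\{i:w_i>\delta\}$. If $z_n$ has one of these $L$ ranks in $D$, then (1) fails on its cell, which contains no record of $D'$. Thus $L\le\gamma n$.

The other ranks carry total weight at most $n\delta\le1/4$. By (2), one of the $L$ ranks, say $i^\star$, lies in the range of that sum and has $w_{i^\star}\ge1/(4L)$. In particular $L\ge1$ and $n\ge8$. By symmetry, assume $i^\star\le(n+1)/2$.

Let $i^\star\le i<i^\star+L$, so that $n/4\le i\le5n/8$. The record of rank $i$ in $D$ has rank $i+1$ in $D'$ if $z_n$ lies above it and $z_{n+1}$ lies below it. This has probability
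$$\frac{n-i}{n}\cdot\frac{i}{n+1}\ge\frac16>\gamma.$$
Applying (1) to the cell of that record therefore gives $w_i\le e^\epsilon w_{i+1}+\delta$.

At least one of $w_{i^\star+1},\dots,w_{i^\star+L}$ is at most $\delta$. Iterating the last inequality yields
$$\frac1{4L}\le w_{i^\star}\le\delta\sum_{j=0}^Le^{\epsilon j}\le\frac{\delta e^{2\epsilon L}}{\epsilon}.$$
Hence $\epsilon^2/(4\delta)\le\epsilon Le^{2\epsilon L}\le e^{3\epsilon L}$, which proves (a).

(b) Sort the weights as $w_{[1]}\ge\dots\ge w_{[n]}$. Now let $L$ be the index $j$ maximizing $j^2w_{[j]}$, and put $w=w_{[L]}$. Then $w_{[j]}\le wL^2/j^2$ for every $j$. This gives $\sum_{j>L}w_{[j]}\le Lw$. Together with (2), it also gives $w\ge1/(4n^2)>2\delta$.

Form $E$ by including each cell independently with probability $e^{-\epsilon}/(8L)$. With probability $e^{-\epsilon}/(8n)$, the record $z_n$ has one of the $L$ heaviest ranks and lies in $E$. Condition on this, so that the left side of (1) is at least $w$.

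Some record of $D'$ with one of the $L$ heaviest ranks lies in $E$ with probability at most $1/8$. By Markov's inequality, the other records of $D'$ put weight more than $e^{-\epsilon}w/2$ in $E$ with probability at most $1/4$. Outside these two events, the right side of (1) is at most $w/2+\delta<w$. Averaging over $E$, some fixed $E$ violates (1) with probability at least $5e^{-\epsilon}/(64n)>e^{-\epsilon}/(13n)$. ∎

**Remark 2.** In one dimension, part (a) is easily matched. Let $L=\lceil\epsilon^{-1}\log(1/\delta)\rceil<n/2$, and output $x_{(\lceil n/2\rceil+Y)}$, where $P(Y=y)\propto e^{-\epsilon|y|}$ for integers $|y|\le L$. Break ties at random. Between $D$ and $D'$, the ranks of the common records move by at most one, all in the same direction. So (1) holds unless $z_n$ has one of the $2L+1$ eligible ranks, and the mechanism is $(\epsilon,\delta,(2L+1)/n)$-RDP.

**Remark 3.** One cannot extend Remark 2 to higher dimensions by first releasing records that are distributed like the population. Suppose $M$ is RDP, $n\delta\le1/8$, and the unconditional law of $M(D)$ is within total variation $1/4$ of $T$ for every $T$ on $\mathbb R$. As in part (a), $L=\#\{i:w_i>\delta\}\le\gamma n$.

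Let $E$ consist of the cells whose population quantile is farther than $2/\sqrt n$ from $i/(n+1)$ for each of these $L$ ranks. A uniform order statistic has variance at most $1/(4n)$, so Chebyshev's inequality gives $P(M(D)\in E)\le n\delta+1/16$. But $T(E)\ge1-4L/\sqrt n$. It follows that $\gamma\ge1/(8\sqrt n)$, so even one such release needs of order $1/\gamma^2$ observations.

## 4. Bounds on the Scales of Rational Functions

This section shows that the rational functions of a dataset occupy few doubly logarithmic scales, whatever the data. It also shows that a few extra variables cannot create many scales far from those already present.

**Definition 4.** A polynomial with integer coefficients has *size at most $\Delta$* if its degree is at most $\Delta$ and the absolute values of its coefficients sum to at most $2^\Delta$. The *scale* of a real number $\rho$ with $|\rho|\ge2$ is $\operatorname{sc}(\rho)=\lfloor\lg\lg|\rho|\rfloor$. For $z\in\mathbb R^N$ and an integer $\ell\ge1$, let $\mathcal S_\ell(z)$ be the set of scales of ratios $f(z)/g(z)$, where $f,g$ have size at most $2^\ell$ and $g(z)\ne0$.

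Size bounds add under multiplication, and identifying variables does not increase size.

**Lemma 4.** *Let $z\in\mathbb R^N$.*

*(a) $\#\mathcal S_\ell(z)<28N\ell$.*

*(b) Let $\pi$ be a vector of at most $d$ real numbers, and let $m=14d\ell$. Suppose $\mathcal S_\ell(z,\pi)$ has at least $2m$ elements in an integer interval $[a,a']$ with $2^a\ge2m$. Then $\mathcal S_{3m}(z)$ meets $[a-1,a'+1]$.*

*Proof.* Put $\Delta=2^\ell$. We start with a construction used in both parts. Given $2m$ distinct scales, keep every second one. This gives ratios $f_i/g_i$, for $i=1,\dots,m$, whose logarithms $t_i=\lg|f_i/g_i|$ satisfy $t_1\ge1$ and $t_{i+1}\ge2t_i$. By induction, $t_1+\dots+t_i\le2t_i-t_1$.

For $\nu\in\{0,1\}^m$ define
$$\Pi_\nu=\prod_{i=1}^mf_i^{\nu_i}g_i^{1-\nu_i}.$$
These polynomials have size at most $m\Delta$. At the given point they are nonzero and satisfy
$$t_1\le\big|\lg|\Pi_\nu/\Pi_{\nu'}|\big|\le2t_m-t_1\qquad(\nu\ne\nu'). \tag{3}$$
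We also note that when $m=14N\ell$,
$$3m\Delta\binom{m\Delta+N}{N}\le(42\ell\Delta)^N(70\ell\Delta)^N=(2940\,\ell^24^\ell)^N<2^m. \tag{4}$$

(a) Suppose there are $2m$ scales, with $m=14N\ell$. By (3), any two of the numbers $|\Pi_\nu(z)|$ differ by a factor of at least two. So the $2^{2^m}$ subset sums of the $\Pi_\nu$ take distinct values at $z$, and are distinct polynomials.

Each such sum is described by $\binom{m\Delta+N}{N}$ integer coefficients of absolute value at most $2^{m+m\Delta}$. A coefficient therefore has at most $2^{3m\Delta}$ possible values. Counting gives $2^m\le3m\Delta\binom{m\Delta+N}{N}$, contrary to (4).

(b) Carry out the construction with scales in $[a,a']$. Substitute the value of $z$, and regard the $\Pi_\nu$ as polynomials in the remaining variables, of which there are at most $d$. By (4), with $d$ in place of $N$, they are linearly dependent.

Cramer's rule gives a nontrivial relation $\sum_\nu c_\nu\Pi_\nu=0$ in which each $c_\nu$ is zero or a signed minor of the coefficient matrix. These minors have order below $2^m$, and their entries are integer polynomials in $z$ of size at most $m\Delta$. Thus each $c_\nu$ is the value at $z$ of a polynomial of size at most $2^m(m+m\Delta)\le2^{3m}$.

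Evaluate the relation at $\pi$. Its terms are not all zero, so the two largest in absolute value are nonzero and within a factor $2^m$ of each other. For their indices $\nu,\nu'$, (3) gives
$$2^{a-1}\le t_1-m\le\big|\lg|c_\nu/c_{\nu'}|\big|\le2t_m-t_1+m<2^{a'+2}.$$
Either $c_\nu/c_{\nu'}$ or its reciprocal has a scale in $[a-1,a'+1]$. ∎

The next lemma connects these bounds to depth. For a prefix $\pi\in\mathbb R^j$, let $q(\pi,S)$ be the maximum of $q(\theta,S)$ over all $\theta$ whose first $j$ coordinates equal $\pi$.

**Lemma 5.** *Let $S$ consist of $k\ge d$ records, and let $\pi\in\mathbb R^j$ with $0\le j<d$. There is a family of at most $3^k$ closed intervals such that every set $\{v:q((\pi,v),S)\ge t\}$ is a union of members of the family. Let $\mathcal E(\pi,S)$ be the set of their finite endpoints. Any ratio of two nonzero differences of elements of $\mathcal E(\pi,S)$ is a ratio of polynomials in $(S,\pi)$ of size at most $2^{7k}$.*

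*Proof.* For $1\le i\le k$, halfspace depth is at least $i$ exactly on the intersection of the convex hulls of all choices of $k-i+1$ records. Regression depth depends only on the signs of the residuals, and it cannot decrease when a sign becomes zero. Its upper level sets are therefore unions of the $3^k$ polyhedra on which each residual has a prescribed sign or vanishes. In both cases, every upper level set is a union of polyhedra from one family of at most $3^k$.

Fix the first $j$ coordinates at $\pi$, and project each polyhedron to coordinate $j+1$. This gives the intervals. A finite endpoint is the value of a linear program with at most $d+k2^k\le4^k$ variables, counting the coefficients of convex combinations. Up to sign, each entry of the program is $0$, $1$, or a coordinate of $(S,\pi)$.

Applying Cramer's rule on a minimal optimal face, the endpoint is zero or a ratio of minors of order at most $4^k$. Such minors have size at most $2^{4k}$. A ratio of two differences then has numerator and denominator of size at most $4\cdot2^{4k}+1\le2^{7k}$. ∎

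## 5. RDP Location and Regression Estimators

One construction handles both depths. Fix $\alpha\le1/4$ and $\epsilon\le1$. Put $\eta=\alpha/(28d)$, take $k$ from Lemma 2, and set
$$\ell=7k,\quad m=14d\ell,\quad r=16dm,\quad K=rk,\quad A=84dm,\quad J=4AK.$$
All of these are bounded by polynomials in $d/\alpha$. A *block* $B=(S_1,\dots,S_r)$ consists of $r$ independent subsamples of $D$, so it has $K$ records. Blocks from neighboring datasets can be coupled to agree with probability at least $1-K/n$. We assume $n\ge K$ throughout.

### 5.1. Releasing a List of Scales

For a nonempty multiset $Z$, let $C(Z)$ be the union of the sets $\mathcal S_{3m}(B)$ over all $K$-tuples $B$ of records of $Z$, with repetition allowed. This set contains $0$ and grows with $Z$. Each of its elements is witnessed by at most $K$ records. Lemma 4(a) gives
$$\#C(Z)\le A\cdot\#Z. \tag{5}$$

We would like to select elements of $C(D)$ by rank, as in Remark 2. However, one record may create many scales, so ranks in $C(D)$ can be very sensitive. The remedy is to allow hypothetical extra records, at a price of $A$ each. For integers $s\ge-1$, define
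$$R_D(s)=\max_Z\big\{\#\big(C(D\cup Z)\cap[0,s]\big)-A\cdot\#Z\big\},$$
where $Z$ ranges over all finite multisets in $\mathbb R^d$, including the empty one.

**Lemma 6.** *The function $R_D$ is nondecreasing, takes values in $[0,An]$, and satisfies $R_D(s)\ge R_D(s-1)+1$ for $s\in C(D)$. For neighbors, $|R_D-R_{D'}|\le A$.*

*Proof.* The objective is an integer that is nondecreasing in $s$. It is at most $An$ by (5), and it is nonnegative for empty $Z$. If $s\in C(D)$, then $s\in C(D\cup Z)$ for every $Z$, so the objective rises by one at $s$. Finally, suppose $D'$ replaces the record $z$ of $D$. Then $D\cup Z\subset D'\cup Z\cup\{z\}$, so $R_{D'}\ge R_D-A$. The reverse inequality is symmetric. ∎

Now put $h=1/(32An)$ and define
$$F_D(s)=\mathbb E_B\,\#\big(C(B)\cap[0,s]\big),\qquad G_D=F_D+hR_D.$$
Then $0\le F_D\le AK$ and $0\le G_D-F_D\le1/32$. By the coupling of blocks and Lemma 6, neighbors satisfy $|G_D-G_{D'}|\le2AK^2/n$.

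For each of the $J$ *targets* $y\in\{1/4,2/4,\dots,AK\}$, let $\phi_y(s)$ be the distance from $y$ to the interval $[G_D(s-1),G_D(s)]$. Independently for each target, draw $s_y\in C(D)$ with
$$P(s_y=s)\propto e^{-\lambda_1\phi_y(s)},\qquad\lambda_1=\frac{\epsilon n}{8JAK^2}. \tag{6}$$
Let $\Sigma$ be the list of these draws. Call $\Sigma$ a *net* for $D$ if it meets every interval of nonnegative integers that $C(B)$ meets with probability at least $1/2$.

**Lemma 7.** *Let $\mu=\epsilon/(256JA^2K^2)$ and $L=\lceil\mu^{-1}\log(32J/(\mu\delta))\rceil$.*

*(a) For every $D$, the list $\Sigma$ is a net except with probability at most $JAne^{-\lambda_1/16}$.*

*(b) For every population, the laws of $\Sigma$ under $D$ and $D'$ are related by $\approx_{\epsilon/2,\delta/2}$, except with probability at most $2JK(2L+1)/n$ over the records.*

*Proof.* (a) By (5) and (6), except with the stated probability, every draw satisfies
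$$\phi_y(s_y)<\min_{s\in C(D)}\phi_y(s)+1/16.$$
Assume this holds, and suppose $C(B)$ meets $[a,a']$ with probability at least $1/2$. Then $F_D(a')-F_D(a-1)\ge1/2$, so some target satisfies
$$F_D(a-1)+1/8\le y\le F_D(a')-1/8.$$
The least $s$ with $F_D(s)\ge y$ belongs to $C(D)$ and has $\phi_y(s)\le1/32$. Every $s\notin[a,a']$ has $\phi_y(s)\ge3/32$. Hence $s_y\in[a,a']$.

(b) Fix a target $y$. By Lemma 6, the intervals $[G_D(s-1),G_D(s)]$ for $s\in C(D)$ have disjoint interiors and lengths at least $h$. Define the *core* to consist of the scales of the $L$ nearest intervals on each side of $y$, together with any scale whose interval has $y$ in its interior. If a side has fewer than $L$ intervals, take them all. The core has at most $2L+1$ elements.

The $i$th interval on either side has $\phi_y\ge\min_{C(D)}\phi_y+(i-1)h$, and $\lambda_1h=\mu$. So $s_y$ falls outside the core with probability at most
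$$\frac{2e^{-\mu L}}{1-e^{-\mu}}\le\frac{4e^{-\mu L}}{\mu}\le\frac{\delta}{8J}.$$

Call a record of $D$ *exposed* if deleting it removes an element of some core from $C(D)$. Each scale has a witness of at most $K$ records, so at most $JK(2L+1)$ records are exposed. By exchangeability, except with the stated probability, $z_n$ is not exposed in $D$ and $z_{n+1}$ is not exposed in $D'$.

In that case, all cores of both datasets lie in $Y=C(D)\cap C(D')$. On $Y$, the logarithms of the weights in (6) differ by at most $\epsilon/(4J)$. By Lemma 1, the two laws of each draw are related by $\approx_{\epsilon/(2J),\,\delta/(2J)}$. Composition over the $J$ targets completes the proof. ∎

### 5.2. Candidate Estimates

Each block will propose a finite list of estimates, obtained by rounding endpoints of its depth contours. We show that, given a net, one nearly deepest point is proposed by at least half of all blocks.

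For real $x$ and integer $s$, let $\operatorname{rd}(x,s)$ be the set of integer multiples of $2^s$ within distance $10m\cdot2^s$ of $x$. We use the following fact twice.

> **(R)** If $U\subset U'$ are compact intervals and $|U|/8\le2^s\le|U'|$, then some point of $U'$ lies in $\operatorname{rd}(x,s)$ for every $x\in U$.

To see this, take a subinterval of $U'$ of length $2^s$ that meets $U$. It contains a multiple of $2^s$, which is within $9\cdot2^s$ of every point of $U$.

Given a prefix $\pi$, a block $B$ and a list $\Sigma$, put $\mathcal E=\{0\}\cup\bigcup_i\mathcal E(\pi,S_i)$. Let $\Gamma$ be the set of positive differences of elements of $\mathcal E$. Define
$$V_2=\Sigma\cup\{0\}\cup\{\operatorname{sc}(g/g'):g,g'\in\Gamma,\ g\ge2g'\},$$
$$V_1=\{\lfloor u\rfloor:u\in\operatorname{rd}(\lg g,\sigma-1),\ g\in\Gamma,\ \sigma\in V_2\},$$
$$V_0=\mathcal E\cup\bigcup_{x\in\mathcal E,\ s\in V_1}\operatorname{rd}(x,s).$$
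Let $\mathcal L(B,\Sigma)$ be the set of $\theta\in\mathbb R^d$ such that each coordinate lies in the set $V_0$ built from the preceding coordinates.

We have $\#\mathcal E\le1+2r3^k$, and $\#V_0$ is bounded by a fixed polynomial in $\#\mathcal E$, $J$ and $m$. Thus $\#\mathcal L(B,\Sigma)\le\Lambda$, for a number $\Lambda$ whose logarithm is polynomial in $d/\alpha$.

**Lemma 8.** *If $\Sigma$ is a net for $D$, there is $\theta\in\mathbb R^d$ with $q(\theta,D)\ge q^\star(D)-\alpha/2$ and $P_B(\theta\in\mathcal L(B,\Sigma))\ge1/2$.*

*Proof.* It suffices to show that for each fixed prefix $\pi$ of length below $d$ there is a number $v$, not depending on $B$, with
$$q((\pi,v),D)\ge q(\pi,D)-14\eta,\qquad P_B(v\in V_0)\ge1-\frac1{2d}. \tag{7}$$
Applying this $d$ times from the empty prefix, with a union bound, proves the lemma.

We will choose $v$ so that $v\in V_0$ whenever the block contains a subsample of a certain kind. That kind will have probability at least $1/(8m)$. This gives the second part of (7), because $(1-1/(8m))^r\le e^{-2d}\le1/(2d)$.

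*Step 1: endpoints.* Let $v^\star$ maximize $q((\pi,\cdot),D)$. For $t=0,\dots,7$, let $I_t$ be the connected component containing $v^\star$ of
$$\{v:q((\pi,v),D)\ge q(\pi,D)-2t\eta\}.$$
By Lemma 5 these are nested closed intervals. Every $v\in I_7$ satisfies the first part of (7). If $I_7=\mathbb R$, take $v=0$. Otherwise assume, by symmetry, that $I_7$ is bounded above, and put $b_t=\max I_t$.

Let $S$ be faithful and $1\le t\le7$. The component containing $v^\star$ of
$$\{v:q((\pi,v),S)\ge q(\pi,D)-(2t-1)\eta\}$$
contains $I_{t-1}$ and is contained in $I_t$. Its right endpoint $e_t$ therefore lies in $\mathcal E(\pi,S)\cap[b_{t-1},b_t]$.

Put $U_i=[b_{3-i},b_{4+i}]\subset I_7$ for $0\le i\le3$, and $g_i=e_{4+i}-e_{4-i}$ for $1\le i\le3$. Then every faithful subsample satisfies
$$e_4\in U_0,\qquad |U_{i-1}|\le g_i\le|U_i|. \tag{8}$$
If $|U_0|=0$, take $v=b_3$, which equals $e_4$ for every faithful subsample. From now on, assume $|U_0|>0$.

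It is enough to find a fixed integer $s$ with
$$|U_0|/2\le2^s\le|U_3| \tag{9}$$
that lies in $V_1$ whenever the block contains a suitable faithful subsample. Indeed, (R) then gives a fixed $v\in U_3$ that lies in $\operatorname{rd}(e_4,s)\subset V_0$.

*Step 2: logarithms of lengths.* Put
$$W=[\lg|U_1|,\lg|U_2|],\qquad W'=[\lg|U_0|,\lg|U_3|].$$
By (8), every faithful subsample satisfies
$$\lg g_2\in W,\qquad |W|\le\lg(g_3/g_1)\le|W'|. \tag{10}$$
If $|W|<4m$, take $s=\lfloor\lg|U_1|\rfloor$. This satisfies (9), and it lies in $\operatorname{rd}(\lg g_2,-1)$ for every faithful subsample. Since $0\in V_2$, we are done in this case.

Otherwise put $a=\lfloor\lg|W|\rfloor$ and $a'=\lfloor\lg|W'|\rfloor$, so that $2^a\ge2m$. It is now enough to find a fixed integer $\sigma\in[a-1,a'+1]$ that lies in $V_2$ whenever the block contains a suitable faithful subsample. Such a $\sigma$ satisfies $|W|/8\le2^{\sigma-1}\le|W'|$. So (R) gives a fixed $u\in W'$ that lies in $\operatorname{rd}(\lg g_2,\sigma-1)$, and $s=\lfloor u\rfloor$ satisfies (9).

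*Step 3: scales.* By (10), every faithful subsample yields a scale $\operatorname{sc}(g_3/g_1)\in[a,a']$. There are two cases.

Suppose first that, for some $\sigma$, a subsample is faithful and yields $\sigma$ with probability at least $1/(8m)$. Such a subsample puts $\sigma$ in $V_2$, as required.

Otherwise, draw subsamples one at a time. While fewer than $2m$ distinct scales have appeared, the next subsample is faithful and yields a new scale with probability at least $1/2-2m/(8m)=1/4$. The expected wait for $2m$ distinct scales is thus at most $8m$. Since $r\ge16m$, a block yields $2m$ distinct scales in $[a,a']$ with probability at least $1/2$.

By Lemma 5, these scales belong to $\mathcal S_\ell(B,\pi)$. Lemma 4(b) eliminates $\pi$ and shows that $C(B)$ meets $[a-1,a'+1]$ with probability at least $1/2$. Because $\Sigma$ is a net, it contains some $\sigma$ in this interval. This $\sigma$ always lies in $V_2$, so any faithful subsample is suitable. ∎

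Eliminating $\pi$ in Step 3 is what lets a single list $\Sigma$, drawn in advance, serve all $d$ coordinates.

### 5.3. The Mechanism

For a list $\Sigma$, define the score
$$u_D(\theta)=\min\left\{P_B\big(\theta\in\mathcal L(B,\Sigma)\big),\ 1-\frac{q^\star(D)-q(\theta,D)}{\alpha}\right\}.$$
At most $n^K\Lambda$ points have a positive score, and each of them has $q(\theta,D)>q^\star(D)-\alpha$. Since $K\ge2/\alpha$, neighbors satisfy $|u_D-u_{D'}|\le K/n$. Put $\lambda_2=\epsilon n/(4K)$.

> **Algorithm 1: RDPDeepPoint**
>
> 1. Draw $\Sigma$ according to (6).
> 2. Give weight $e^{\lambda_2u_D(\theta)}$ to each $\theta$ with $u_D(\theta)>0$, and weight $e^{\lambda_2/4}$ to a failure symbol.
> 3. Draw an item with probability proportional to its weight. Return it, or return the origin if the failure symbol is drawn.

The algorithm is Borel measurable in the data. In particular, each event $\{R_D(s)\ge t\}$ is a countable union of semialgebraic sets, by the Tarski–Seidenberg theorem.

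**Theorem 3.** *There is an absolute constant $c$ such that the following holds for both halfspace depth and regression depth. Let $0<\alpha\le1/4$, $0<\gamma<1$, $0<\epsilon\le1$, $0<\delta\le\epsilon/2$, and*
$$n\ge\left(\frac d\alpha\right)^{c}\frac{\log(1/\delta)}{\epsilon\gamma}.$$
*Then Algorithm 1 is $(\epsilon,\delta,\gamma)$-RDP. On every dataset of $n$ records in $\mathbb R^d$, its output has depth within $\alpha n$ of the maximum with probability at least $1-\delta$.*

*Proof.* For large enough $c$, the hypothesis implies $n\ge K$ and
$$2JK(2L+1)\le\gamma n,\qquad JAne^{-\lambda_1/16}\le\frac\delta2,\qquad 2n^K\Lambda e^{-\lambda_2/4}\le\frac\delta8. \tag{11}$$
For the first inequality, note that $L$ is at most $\epsilon^{-1}\log(1/\delta)$ times a polynomial in $d/\alpha$. The other two follow from $\epsilon n\ge Q\log(n/\delta)$ for a suitable $Q$ polynomial in $d/\alpha$. In both cases we use $\log(1/\epsilon)\le\log(1/\delta)$.

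For privacy, fix any $\Sigma$ and any pair of neighbors. Let $Y$ contain the failure symbol and the points with positive score under both datasets. On $Y$, the logarithms of the weights differ by at most $\epsilon/4$. A point outside $Y$ has score at most $K/n$ under either dataset, and hence weight at most $2$.

Comparing with the weight of the failure symbol, (11) shows that each law gives the complement of $Y$ probability at most $\delta/8$. By Lemma 1, steps 2 and 3 are $(\epsilon/2,\delta/2)$-DP for every $\Sigma$. Lemma 7(b), the first inequality of (11), and composition now give RDP.

For accuracy, Lemma 7(a) and (11) show that $\Sigma$ is a net with probability at least $1-\delta/2$. Lemma 8 then supplies a point with score at least $1/2$. The failure symbol is therefore drawn with probability at most $e^{-\lambda_2/4}\le\delta/2$. Every other outcome has the required depth. ∎

**Corollary 1.** *Let $\alpha\le1/4$, $\gamma\le1/8$, $\epsilon\le1$ and $\delta\le(\epsilon/2)^4$ be positive. For either depth, the least $n$ that admits an $\alpha$-accurate $(\epsilon,\delta,\gamma)$-RDP mechanism on $\mathbb R^d$ satisfies*
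$$\frac{\Psi}{6}\le n\le\left(\frac d\alpha\right)^{O(1)}\Psi,\qquad\Psi=\min\left\{\frac{\log(1/\delta)}{\epsilon\gamma},\ \frac1\delta\right\}.$$

*Proof.* The lower bound is Theorem 2(a), since $\epsilon^2/(4\delta)\ge\delta^{-1/2}$. Theorem 3 gives the upper bound with the first term of $\Psi$. For the second term, output a depth maximizer of one subsample. This is $(0,k/n)$-DP, and it is $2\eta$-accurate by Lemma 2. ∎

## 6. Discussion

The goal set by Cumings-Menon (2022) is attainable: under RDP, the Tukey median and the deepest regression can be approximated with no bounds and no assumptions on the population. For small $\delta$, however, the best possible failure probability is of order $\log(1/\delta)/(\epsilon n)$, so it cannot be made negligible. In Algorithm 1 the relaxation is needed only for the list of integers $\Sigma$. Everything after that step is DP in the worst case.

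Both bounds belong to the model of Hall et al. (2013), in which records are unlabeled and the mechanism's own randomness is charged to $\delta$. If that randomness could be charged to $\gamma$, the subsample mechanism in Corollary 1 would need only $k/\gamma$ records. The lower bounds also use finitely supported, highly irregular populations, and they do not preclude better guarantees under regularity conditions.

Several questions remain. First, the exponent in Theorem 3 is large and the mechanism is not computationally efficient, so the optimal dependence on $d$ and $\alpha$ is open. Second, for weak RDP our bounds agree in their dependence on $\gamma$ when $\delta$ is small, but they leave a gap of order $\log(1/\delta)/\epsilon$. Third, we have not addressed the additional nonrevealing property considered by Cumings-Menon (2022). Finally, Lemma 4 uses algebraic structure, and we do not know whether a sample size linear in $1/\gamma$ suffices for every objective defined by a class of finite VC dimension.

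## References

Abhyankar, S. (1956). On the valuations centered in a local domain. *American Journal of Mathematics*, 78.

Afzali, M., Ashtiani, H., and Smith, A. (2026). Private evaluation of high-dimensional functions. arXiv:2610.24477.

Aliakbarpour, M., Silver, R., Steinke, T., and Ullman, J. (2023). Differentially private medians and interior points for non-pathological data. arXiv:2305.13440.

Alon, N., Livni, R., Malliaris, M., and Moran, S. (2019). Private PAC learning implies finite Littlestone dimension. *STOC*.

Beimel, A., Moran, S., Nissim, K., and Stemmer, U. (2019). Private center points and learning of halfspaces. *COLT*.

Beimel, A., Nissim, K., and Stemmer, U. (2013). Private learning and sanitization: pure vs. approximate differential privacy. *APPROX-RANDOM*.

Bun, M., Nissim, K., Stemmer, U., and Vadhan, S. (2015). Differentially private release and learning of threshold functions. *FOCS*.

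Cumings-Menon, R. (2022). Differentially private estimation via statistical depth. arXiv:2207.12602, July 2022 version.

Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. *STOC*.

Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9.

Hall, R., Rinaldo, A., and Wasserman, L. (2013). Random differential privacy. *Journal of Privacy and Confidentiality*, 4(2).

Kaplan, H., Mansour, Y., Stemmer, U., and Tsfadia, E. (2020). Private learning of halfspaces: simplifying the construction and reducing the sample complexity. *NeurIPS*.

Karni, D. and Tsfadia, E. (2026). Private component-by-component learning. arXiv:2610.05102.

Kasiviswanathan, S., Nissim, K., Raskhodnikova, S., and Smith, A. (2013). Analyzing graphs with node differential privacy. *TCC*.

McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.

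Nissim, K., Tsfadia, E., and Yan, C. (2025). Differentially private quasi-concave optimization: bypassing the lower bound and application to geometric problems. arXiv:2504.19001.

Rousseeuw, P. and Hubert, M. (1999). Regression depth. *Journal of the American Statistical Association*, 94.

Rubinstein, B. and Aldà, F. (2017). Pain-free random differential privacy with sensitivity sampling. *ICML*.

Tukey, J. (1975). Mathematics and the picturing of data. *Proceedings of the International Congress of Mathematicians*.

Vapnik, V. and Chervonenkis, A. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16.
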